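# Learning Coefficients of Stochastic Context Free Grammars Are Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of a learning machine is usually summarized by a rational number, the learning coefficient. We ask which numbers occur for a Stochastic Context Free Grammar when the sentence length is not bounded. We show that, for true grammars with rational probabilities and exponentially rare long sentences, the fractional parts of the Bayes coefficients are exactly the limit computable numbers in $[0,1)$. The coefficient may fail to exist, and no algorithm finds it within any fixed error. Variational Bayes has the same properties if the Dirichlet hyperparameter exceeds $1/2$. Otherwise its coefficient always exists and is a weighted count of rules.

## 1 Introduction

A Stochastic Context Free Grammar (SCFG) generates a sentence through a hidden derivation tree. Candidate grammars are often compared by their free energy, whose leading penalty for $n$ samples is written $\lambda\log n$. Watanabe [17] proved that, under analyticity conditions, the learning coefficient $\lambda$ is a rational number determined by the singularities of the model. Exact algorithms for it have recently been studied, for example for two-dimensional models [16].

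For SCFG, Yamazaki and Watanabe [19] bounded $\lambda$ from above. Hosino, Watanabe and Watanabe [10] gave a formula for the variational coefficient $\bar\lambda$, for sentences of a fixed length and assuming consistency. They used the difference between the two free energies to measure the accuracy of variational Bayes. The dependence of variational Bayes on the prior is now known in much finer detail for mixtures [14].

A grammar, however, generates sentences of all lengths. In this paper we ask what values $\lambda$ and $\bar\lambda$ can then take, and whether they can be calculated from the true grammar. We determine their fractional parts, and we show that neither $\lambda$ nor the approximation accuracy can be calculated. For variational Bayes the situation changes sharply at the hyperparameter $1/2$.

Several ingredients have precedents. A mixing weight at zero can have infinite Fisher information and non-standard asymptotics [3, 13]. Invalid computations of a Turing machine form a context free language [8]. Comparing two labelled Markov chains up to a constant factor is undecidable [4], and sample bounds for generating from context free languages are uncomputable [1]. Private terminals are a known means of identifying nonterminals [5]. The form of our answer follows the description of entropies of subshifts by Hochman and Meyerovitch [9]. None of these works treats the free energy. Our main task is to embed a computation in a grammar while controlling every other parameter of the full learning machine.

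## 2 SCFG

We use Chomsky normal form with $K$ nonterminals, among them a start symbol $S$, and $M$ terminals. Each nonterminal $i$ has $R=K^2+M$ rules, namely the binary rules $i\to jk$ and the rules emitting one terminal. A parameter $\theta=(\theta_r)$ assigns a probability vector to the rules of each nonterminal, and $\Theta$ is the set of all parameters. The learning machine is

$$p(x|\theta)=\sum_{\text{trees with yield }x}\ \prod_{\text{rule occurrences }r}\theta_r. \tag{1}$$

Any missing mass belongs to infinite derivations. In [10] the length $|x|$ is fixed and the two kinds of rules are normalized separately. Here they are normalized together, so the grammar also generates the length.

The mean matrix of $\theta$ has as its $(i,j)$ entry the expected number of children $j$ of a node $i$. We call $\theta$ *subcritical* if this matrix, restricted to the nonterminals reachable from $S$, has spectral radius less than one. The sentence length is then finite and has an exponential tail.

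## 3 Bayesian Learning and Variational Approximation

### 3.1 Bayesian Learning

Let $X^n=(X_1,\dots,X_n)$ be independent sentences from a true distribution $p_0$, and let $\varphi$ be a prior. The log likelihood ratio and the normalized free energy are

$$\ell_n(\theta)=\sum_{l=1}^n\log\frac{p(X_l|\theta)}{p_0(X_l)},\qquad F(X^n)=-\log\int e^{\ell_n(\theta)}\varphi(\theta)d\theta .$$

### 3.2 Variational Bayes

Let $Y^n$ be the hidden trees. Variational Bayes [2, 12] restricts the trial posterior to products $q(Y^n)\pi(\theta)$. Its normalized free energy is

$$\bar F(X^n)=\min_{q,\pi}\Big\langle\log\frac{q(Y^n)\pi(\theta)}{p(X^n,Y^n|\theta)\varphi(\theta)}\Big\rangle_{q\pi}+\log p_0(X^n).$$

The difference $\bar F(X^n)-F(X^n)\ge0$ is the Kullback information from the best trial posterior to the true posterior. Write $F(n)$ and $\bar F(n)$ for the expectations over the sample. When the limits exist, we put

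$$\lambda=\lim\frac{F(n)}{\log n},\qquad \bar\lambda=\lim\frac{\bar F(n)}{\log n},\qquad \mu=\lim\frac{\bar F(n)-F(n)}{\log n}.$$

## 4 Main Result

We assume the following conditions.

**(A1)** The true distribution is $p_0=p(\cdot|\theta^*)$ with $\theta^*\in\Theta$ subcritical.

**(A2)** The learning machine is (1), with all $KR$ rules. Redundant nonterminals are allowed.

**(A3)** The prior is the Dirichlet distribution $\varphi(\theta)\propto\prod_r\theta_r^{\phi_0-1}$ with $\phi_0>0$.

A *rational instance* is a triple $(K,M,\theta^*)$ satisfying (A1) with $\theta^*$ rational. A real number is *limit computable* if it is the limit of a computable sequence of rationals. Examples are all computable numbers and Chaitin's halting probability.

**Theorem 1.** *Assume (A1) to (A3) and fix a rational $\phi_0>0$. The following statements hold for the coefficient $\lambda$ and for the coefficient $\mu$. If $\phi_0>1/2$, they also hold for $\bar\lambda$.*

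1. *A number in $[0,1)$ is the fractional part of the coefficient of some rational instance if and only if it is limit computable.*
2. *For some rational instance the coefficient does not exist.*
3. *There is no constant $B$ and algorithm which, given a rational instance whose coefficient exists, returns the coefficient with error at most $B$.*

For the remaining case, let $s_i(\theta)$ be the number of rules of $i$ with positive probability, and put

$$\Lambda(\theta)=\sum_{i\text{ reachable under }\theta}\Big\{\frac{s_i(\theta)-1}{2}+\phi_0\big(R-s_i(\theta)\big)\Big\},\qquad \Theta_0=\{\theta:p(\cdot|\theta)=p_0\}.$$

**Theorem 2.** *Under (A1) to (A3) with $\phi_0\le1/2$, the coefficient $\bar\lambda$ exists and equals $\min_{\theta\in\Theta_0}\Lambda(\theta)$.*

Theorem 1 follows from an explicit formula. Let $\Sigma$ be a finite alphabet in which some letters are *marked*, and let $J(\sigma)$ count the marked letters of a word $\sigma$. We call $H\subset\Sigma^*$ *admissible* if its complement is context free, all its words have length at least two, and it has at most $L$ words of each length $L$. For $\tau>0$ put

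$$u_H(\tau)=\frac12-\frac1\tau\max\Big\{0,\ \sup_{\sigma\in H}\big[J(\sigma)-(2|\sigma|-\tau/2)_+\big]\Big\}. \tag{2}$$

Since $J(\sigma)\le|\sigma|$, only words with $|\sigma|\le\tau/2$ matter, and $1/4\le u_H\le1/2$.

**Theorem 3.** *From an integer $m\ge1$ and a grammar for the complement of an admissible $H$, one can compute a rational instance and a rational $\kappa\in(0,1)$ with the following properties. All nonterminals are reachable, and $\Theta_0$ consists of $\theta^*$ and its images under renaming the nonterminals other than $S$. For every $\phi_0>0$,*

$$F(n)=\{\Lambda(\theta^*)-m\phi_0u_n\}\log n+o(\log n),$$

$$\bar F(n)=\{\Lambda(\theta^*)-m(\phi_0-\tfrac12)_+u_n\}\log n+o(\log n),$$

*where $u_n=u_H(\tau_n)$ and $\tau_n=\log n/\log(1/\kappa)$.*

Below, $c$ and $C$ are positive constants that may depend on the instance and on $\phi_0$. "With high probability" means with probability tending to one.

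### 4.1 General Estimates and Proof of Theorem 2

For a trial distribution $q$, let $N_r$ be the expected number of uses of rule $r$, and let $N_i$ be the sum of $N_r$ over the rules of $i$. Put $\hat\theta_r=N_r/N_i$, or $1/R$ if $N_i=0$. Define $P(N)=\sum_iP_i(N)$, where

$$P_i(N)=(R\phi_0-\tfrac12)\log(1+N_i)-(\phi_0-\tfrac12)\sum_{r\text{ of }i}\log(1+N_r). \tag{3}$$

If $r(i)$ is a most frequent rule of $i$, then $N_i/R\le N_{r(i)}\le N_i$. Hence

$$P_i(N)=\sum_{r\text{ of }i,\ r\ne r(i)}\big\{\phi_0\log(1+N_i)+(\tfrac12-\phi_0)\log(1+N_r)\big\}+O(1). \tag{4}$$

Each summand is nonnegative, so $P_i\ge-C$. The next lemma is a uniform version of the expansion in [10].

**Lemma 1.** *For the optimal $q$ we have $\bar F(X^n)\ge-\ell_n(\hat\theta)+P(N)-C$. For any $\theta$ of positive likelihood, the counts of $q=p(Y^n|X^n,\theta)$ satisfy $\bar F(X^n)\le-\ell_n(\theta)+P(N)+C$.*

*Proof.* For fixed $q$ the optimal $\pi$ is Dirichlet with parameters $N_r+\phi_0$. For fixed $a>0$, uniformly in $x\ge0$,

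$$\log\Gamma(x+a)=x\log x-x+(a-\tfrac12)\log(1+x)+O(1).$$

The minimum over $\pi$ is therefore

$$\langle\log q\rangle_q-\sum_rN_r\log\hat\theta_r+\log p_0(X^n)+P(N)+O(1).$$

By Jensen's inequality the first three terms add up to at least $-\ell_n(\hat\theta)$. Replacing $\hat\theta$ by $\theta$ can only increase them, and gives $-\ell_n(\theta)$ when $q=p(Y^n|X^n,\theta)$. □

The total count is $N_{\rm tot}=\sum_l(2|X_l|-1)$, which is at most $Cn$ with high probability. Lemma 1 with $\theta=\theta^*$ gives

$$F(X^n)\le\bar F(X^n)\le C\log n+CN_{\rm tot}/n.$$

Markov's inequality gives $\Pr\{F(X^n)<-t\}\le e^{-t}$. Thus both free energies, divided by $\log n$, are uniformly integrable. It suffices to prove Theorems 2 and 3 in probability.

Let $h(\theta)=1-\sum_x\sqrt{p(x|\theta)p_0(x)}$. This is the squared Hellinger distance when non-termination is counted as one more outcome. The series converges uniformly by the Cauchy–Schwarz inequality, so $h$ is continuous. It vanishes exactly on $\Theta_0$, and

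$$\sum_x\big(\sqrt{p(x|\theta)}-\sqrt{p_0(x)}\big)^2\le2h(\theta). \tag{5}$$

The first bound below is a standard bracketing argument [18]. A bound like the second is known for mixtures [7].

**Lemma 2.** *With high probability, every $\theta\in\Theta$ satisfies*

$$\ell_n(\theta)\le C\log n-2nh(\theta)\qquad\text{and}\qquad\ell_n(\theta)\le C\log\log n .$$

*Proof.* Choose $L=O(\log n)$ so that $\Omega=\{x:|x|\le L,\ p_0(x)>0\}$ has $p_0(\Omega^c)\le n^{-2}$. With high probability all samples lie in $\Omega$.

*First bound.* Round each coordinate of $\theta$ upward to a multiple of $n^{-a}$, and let $g(x)$ be the polynomial (1) at the rounded vector. There are at most $R^{2L}$ trees with at most $L$ leaves, and the weight of each increases by at most $2Ln^{-a}$. For a large integer $a$ we thus have $g\ge p(\cdot|\theta)$ and $\sum_\Omega(g-p(\cdot|\theta))\le n^{-2}$. Consequently

$$A_g:=\sum_\Omega\sqrt{gp_0}\le1-h(\theta)+1/n .$$

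There are polynomially many $g$. By Markov's inequality and a union bound, with high probability all of them satisfy $\prod_l\sqrt{g(X_l)/p_0(X_l)}\le n^CA_g^n$. The first bound follows.

*Second bound.* By the first bound we need only consider $\Theta_n=\{h\le C\log n/n\}$. On $\Omega$ put

$$f_\theta=\tfrac12\big(p(\cdot|\theta)/p_0-1\big),\qquad v=\sqrt{p(\cdot|\theta)/p_0}-1,$$

and let both vanish elsewhere. Then $f_\theta=v+v^2/2\ge-1/2$. When the samples lie in $\Omega$, we have $\ell_n(\theta)\le2\sum_l\log(1+f_\theta(X_l))$. Define

$$\nu(f)=\Big|\sum_lf(X_l)\Big|+\Big(\sum_lf(X_l)^2\Big)^{1/2},\qquad\|f\|=\mathbb E\,\nu(f).$$

The latter is a norm on functions on $\Omega$. From $\mathbb Ev^2\le2h$ and $|\mathbb Ev|\le h+1/n$ we get $\|f_\theta\|\le C\log n$ on $\Theta_n$.

The map $\theta\mapsto f_\theta$ is a polynomial of degree at most $2L$ in $KR$ variables. Its coefficients span a space of dimension $d_n\le(2L+1)^{KR}$. By Auerbach's lemma this space has a basis $(e_a)$ of unit vectors whose coordinate functionals have norm one. Thus $f_\theta=\sum_a\psi_a(\theta)e_a$, where the $\psi_a$ are polynomials of degree at most $2L$ and $|\psi_a|\le C\log n$ on $\Theta_n$.

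Partition $\Theta_n$ according to the integers $\lfloor d_n^2(\log n)^3\psi_a(\theta)\rfloor$. A family of $s$ polynomials of degree at most $k$ in $d$ variables realizes at most $(C_dsk)^d$ sign vectors [15]. Hence there are at most $(\log n)^C$ nonempty cells. Choose a representative function $f'$ in each. Since $\mathbb E\prod_l(1+f'(X_l))\le(1+n^{-2})^n$, with high probability all representatives satisfy

$$\sum_l\log(1+f'(X_l))\le C\log\log n.$$

Also, with high probability $\sum_a\nu(e_a)\le d_n\log n$. For $f$ in the cell of $f'$ we then have $\nu(f-f')\le1/(d_n\log^2n)$ and $\nu(f')\le Cd_n\log^2n$. Summing over the sample,

$$\sum\log\frac{1+f}{1+f'}\le\sum(f-f')-\sum\frac{(f-f')f'}{1+f'}\le\nu(f-f')\{1+2\nu(f')\}\le C.$$

This proves the second bound. □

With high probability $\bar F(X^n)\le C\log n$, so Lemma 1 gives $\ell_n(\hat\theta)\ge-C\log n$ for the optimal $q$. By Lemma 2, with high probability,

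$$h(\hat\theta)\le C\frac{\log n}{n},\qquad\bar F(X^n)\ge P(N)-C\log\log n. \tag{6}$$

*Proof of Theorem 2.* For the upper bound, apply Lemma 1 to any $\theta\in\Theta_0$. The counts vanish on unreachable nonterminals and on rules of probability zero, and the others are at most $Cn$. Since $\phi_0\le1/2$, (4) gives $P(N)\le\Lambda(\theta)\log n+C$.

For the lower bound, each $\theta^\circ\in\Theta_0$ has an open neighborhood on which $\theta_r>\theta_r^\circ/2$ whenever $\theta^\circ_r>0$. Finitely many of these cover $\Theta_0$, and by (6) one of them contains $\hat\theta$. We have $N_S\ge n$ and $N_r=\hat\theta_rN_i$. Also $N_j\ge N_r$ if $j$ occurs on the right of $r$. By induction, $cn\le N_r\le Cn$ for every positive rule of every nonterminal reachable under the corresponding $\theta^\circ$. Use (3) for these nonterminals and $P_i\ge-C$ for the others. This gives $P(N)\ge\Lambda(\theta^\circ)\log n-C$, and (6) completes the proof. □

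### 4.2 The True Grammar

Each nonterminal owns one terminal, written as the same letter in lower case typewriter font. Thus $M=K$. The letters $\mathtt t\in\Sigma$ are owned by nonterminals $T$. There are also $m$ nonterminals $E$, whose terminals $\mathtt e$ serve as end marks.

We first build the *core*. Take a grammar with start symbol $V$ for the words $\sigma\mathtt e$, where $\sigma\in\Sigma^+\setminus H$ and $\mathtt e$ is any end mark. Starting from Chomsky normal form and substituting the emitting rules, we may assume three things:

- The letters are represented by their owners $T$ and $E$, which have no binary rules.
- All other rules are binary.
- $V$ occurs on no right side.

With a new nonterminal $U$, add the *slow rules* $V\to TU$, $U\to TU$ and $U\to TE$, for all $T$ and $E$. Finally, replace every nonterminal other than $V$, the $T$'s and the $E$'s by three copies colored modulo 3. Give $V$ color 0, and let the rules of a nonterminal use the copies of the next color. Derivations from $V$ are unchanged apart from the colors.

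The core has two properties.

**(P1)** $V\to TE$ is a rule for all $T$ and $E$, because $H$ has no word of length one.

**(P2)** The rules $i\to jk$ and $k\to ij$ are never both present, because the colors of $i$ and $k$ cannot each follow the other.

Add six nonterminals $S,G,Z,Q,W,D$ and the rules

$$S\to GZ\mid ZQ\mid WD\mid ii\quad(i\text{ in the core}),\qquad Q\to TQ,\qquad W\to ZV\mid ZE,$$

for all $T$ and $E$. Give every nonterminal $i$ the emitting rule $i\to\mathtt i$.

Let $1/\delta$ be four times the number of binary core rules, and let $\kappa=\delta/(2|\Sigma|)$. The parameter $\theta^*$ is defined as follows.

- Slow rules have probability $\kappa^4$, and the other binary core rules have probability $\delta$.
- $Q\to TQ$ has probability $\kappa$ if $\mathtt t$ is marked, and $\kappa^2$ otherwise.
- $S$ and $W$ choose uniformly among their rules.
- For every other nonterminal, the emitting rule takes the remaining mass.

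The symbols $S$ and $W$ occur at most once in a tree, and every other nonterminal has at most $1/2$ child on average. Hence $\theta^*$ is subcritical. Its sentences are

$$\mathtt s,\quad\mathtt{gz},\quad\mathtt{wd},\quad\mathtt z\sigma\mathtt q\ (\sigma\in\Sigma^*),\quad\mathtt{zed},\quad\mathtt zy\mathtt d,\quad y'y'', \tag{7}$$

where $y$ is a yield of $V$, and $y',y''$ are yields of one core nonterminal. With $c_0=\theta^*_{S\to WD}/(m+2)$, every $\sigma\in\Sigma^*$ satisfies

$$p_0(\mathtt z\sigma\mathtt{ed})=c_0\kappa^{4|\sigma|}\quad(\sigma\in H),\qquad p_0(\mathtt z\sigma\mathtt{ed})\ge c_0\delta^{|\sigma|}\quad(\sigma\notin H). \tag{8}$$

We call a rule *true* if $\theta^*_r>0$. The $m$ rules $\rho_E:Q\to ED$ are *special*, and all remaining rules are *false*. A special rule has true probability zero, but it creates no new sentence. It only gives $\mathtt z\sigma\mathtt{ed}$ another derivation.

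**Lemma 3.** *The set $\Theta_0$ consists of the renamings of $\theta^*$. In a neighborhood of $\theta^*$ we have $|\theta-\theta^*|\le C\sqrt{h(\theta)}$, and $\theta_r\le Ch(\theta)$ for every false rule.*

*Proof.* **Step 1: witnesses.** We give each false rule a *witness*, which is a string outside (7) derived by using that rule once and otherwise true rules.

No two sentences of length two share their first letter or their second letter, and every terminal except $\mathtt s$ occurs in such a sentence. Hence false emitting rules and false rules of $S$ have witnesses of length at most two. For the other false rules outside the core, (7) gives the following witnesses.

| False rule | Witness |
|---|---|
| $G\to jk$ | $\mathtt{jkz}$ |
| $Z\to jk$ | $\mathtt{gjk}$ |
| $D\to jk$ | $\mathtt{wjk}$ |
| $W\to jk$ | $\mathtt{jkd}$ |
| $Q\to jk$ with $jk\ne VD$ | $\mathtt{zjk}$ |
| $Q\to VD$ | $\mathtt{ztvd}$ |

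Let $i\to jk$ be false with $i$ in the core. If $j$ or $k$ is outside the core, $\mathtt{ijk}$ is a witness. Otherwise $\mathtt{ijk}$ is a sentence only if $k\to ij$ is true, and $\mathtt{jki}$ is a sentence only if $j\to ki$ is true. By (P2) one of the two strings is a witness.

The only true rules in these derivations are emitting rules and rules of $S$, except that $\mathtt{ztvd}$ also uses $Q\to TQ$.

**Step 2: short sentences.** Put $b_i=\theta_{i\to\mathtt i}$. When all $b_i>0$, put $\omega_{i\to jk}=\theta_{i\to jk}b_jb_k/b_i$. A tree with root $i$ and no false rule has probability $b_i\prod\omega_r$, the product being over its binary nodes. If derivations containing a false rule are omitted, then

$$\begin{aligned}
p(\mathtt s)&=b_S,\\
p(\mathtt{jk})&=b_S\,\omega_{S\to jk}&&(S\to jk\text{ true}),\\
p(\mathtt{ijk})&=b_S\,\omega_{S\to ii}\,\omega_{i\to jk}&&(i\to jk\text{ a core rule}),\\
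p(\mathtt{ztq})&=b_S\,\omega_{S\to ZQ}\,\omega_{Q\to TQ},\\
p(\mathtt{zvd})&=b_S\,\omega_{S\to WD}\,\omega_{W\to ZV},\\
p(\mathtt{zted})&=b_S(\omega_{S\to WD}\,\omega_{W\to ZV}\,\omega_{V\to TE}+\omega_{S\to ZQ}\,\omega_{Q\to TQ}\,\omega_{\rho_E}),\\
p(\mathtt{zed})&=b_S(\omega_{S\to ZQ}\,\omega_{\rho_E}+\omega_{S\to WD}\,\omega_{W\to ZE}).
\end{aligned} \tag{9}$$

The third line uses (P2), and the sixth uses (P1). Each line determines its last unknown from the preceding lines, and the divisors are positive at $\theta^*$.

**Step 3: uniqueness.** Let $\theta\in\Theta_0$. The start symbol emits $\mathtt s$ and nothing else. A sentence $\mathtt{jk}$ requires a positive rule $S\to j'k'$ in which $j'$ emits $\mathtt j$ and $k'$ emits $\mathtt k$. Neither can emit anything else, since that would create a new sentence of length two. So each of the $K$ terminals has a nonterminal that emits it alone, and these are all the $K$ nonterminals. After renaming, all $b_i$ and all true rules of $S$ are positive.

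By Step 1 all false rules vanish, except possibly $Q\to VD$. The sentence $\mathtt{ztq}$ then forces $\theta_{Q\to TQ}>0$, so this last false rule vanishes too. Now (9) is exact and gives $\omega=\omega^*$. In particular all nonterminals are reachable. Since $p_0$ has total mass one, derivations from each $i$ terminate almost surely. Thus $1=b_i\sum\prod\omega_r$, summed over the trees with root $i$. This determines $b_i$, and so $\theta=\theta^*$.

**Step 4: local bounds.** Near $\theta^*$ the true rules have probabilities bounded below. If $x$ is the witness of a false rule $r$, then (5) gives $\theta_r\le Cp(x|\theta)\le Ch$. Therefore (9) holds with errors $O(h)$. Its left sides differ from their true values by $O(\sqrt h)$, so $\omega-\omega^*=O(\sqrt h)$.

In terms of $y_i=1/b_i$, the normalization of $\theta$ reads

$$y_i-1-\sum_{j,k}\omega_{i\to jk}y_jy_k=O(h).$$

At $\theta^*$ the derivative of the left side in $y$ is $I-\operatorname{diag}(y)\mathcal M\operatorname{diag}(y)^{-1}$, where $\mathcal M$ is the mean matrix. It is invertible by subcriticality. The implicit function theorem gives $y-y^*=O(\sqrt h)$, and hence $\theta-\theta^*=O(\sqrt h)$. □

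### 4.3 Proof of Theorem 3

Let $\gamma(\sigma)=\kappa^{2|\sigma|-J(\sigma)}$, which is the true weight of the derivation $Q\Rightarrow\sigma Q$. Put $\varepsilon_n=n^{u_n-1}$. Since $n=\kappa^{-\tau_n}$, definition (2) is equivalent to

$$\varepsilon_n=\min\Big\{\frac1{\sqrt n},\ \inf_{\sigma\in H}\frac1{\gamma(\sigma)}\max\Big(\frac1n,\frac{\kappa^{2|\sigma|}}{\sqrt n}\Big)\Big\}. \tag{10}$$

The next two lemmas show that $\varepsilon_n$ is the size at which a special rule becomes visible.

**Lemma 4.** *Let $h_n=(\log n)^2/n$. For large $n$, every $\theta$ with $h(\theta)\le h_n$ satisfies, after renaming,*

$$|\theta_r-\theta_r^*|\le C\sqrt{h_n}\ \ (r\text{ true}),\qquad\theta_r\le Ch_n\ \ (r\text{ false}),\qquad\theta_{\rho_E}\le C\varepsilon_n\log^2n.$$

*Proof.* Compactness and Lemma 3 give the first two bounds, and also $\theta_{\rho_E}\le C\sqrt{h_n}$. Let $\sigma\in H$ with $|\sigma|\le\tau_n/2$, and let $x=\mathtt z\sigma\mathtt{ed}$. A derivation of $x$ has $O(\log n)$ nodes. Keeping its true derivation and its derivation through $\rho_E$, we get

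$$p(x|\theta)\ge p_0(x)\big(1-C\sqrt{h_n}\log n\big)+c\,\theta_{\rho_E}\gamma(\sigma).$$

On the other hand, (5) gives $p(x|\theta)\le p_0(x)+2\sqrt{2h_np_0(x)}+2h_n$. By (8),

$$\theta_{\rho_E}\gamma(\sigma)\le C(\log n)^2\max\big(1/n,\ \kappa^{2|\sigma|}/\sqrt n\big).$$

Longer words do not affect (10), so the last bound follows. □

**Lemma 5.** *Fix $0<\eta<1/4$, and let $B_n$ be the set of $\theta$ with*

$$|\theta_r-\theta^*_r|\le n^{-1/2-\eta}\ \ (r\text{ true}),\qquad\theta_r\le n^{-1-\eta}\ \ (r\text{ false}),\qquad\theta_{\rho_E}\le\varepsilon_nn^{-\eta}.$$

*Then $nh(\theta)\to0$ uniformly on $B_n$. Hence the total variation distance between the laws of $X^n$ under $\theta$ and under $\theta^*$ tends to zero uniformly on $B_n$.*

*Proof.* Put $\varepsilon=\sum_E\theta_{\rho_E}$. Form $\theta'$ from $\theta^*$ by multiplying the rules of $Q$ by $1-\varepsilon$ and giving each $\rho_E$ the probability $\theta_{\rho_E}$. The expected tree size under $\theta'$ is bounded. By the chain rule, the Kullback information from the tree law of $\theta'$ to that of $\theta$ is at most

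$$C\sum_r(\theta'_r-\theta_r)^2/\theta_r=O(n^{-1-\eta}),$$

where $0/0=0$. This also bounds the squared Hellinger distance between their sentence laws. By the triangle inequality it remains to show that $nh(\theta')\to0$.

Passing from $\theta^*$ to $\theta'$ multiplies the probability of $\mathtt z\sigma\mathtt q$ by $(1-\varepsilon)^{|\sigma|+1}$, and adds at most $\varepsilon\gamma(\sigma)$ to that of $\mathtt z\sigma\mathtt{ed}$. Nothing else changes. Since $(\sqrt{a+b}-\sqrt a)^2\le\min(b,b^2/a)$,

$$h(\theta')\le C\varepsilon^2+C\sum_\sigma\min\Big\{\varepsilon\gamma(\sigma),\ \frac{\varepsilon^2\gamma(\sigma)^2}{p_0(\mathtt z\sigma\mathtt{ed})}\Big\}.$$

We split the sum into three parts, using $\gamma(\sigma)\le\kappa^{|\sigma|}$.

- The words outside $H$ contribute at most $C\varepsilon^2\sum_L(|\Sigma|\kappa^2/\delta)^L=O(\varepsilon^2)$, by (8).
- There are $O(\log^2n)$ words of $H$ with $|\sigma|\le\tau_n$. Each contributes $O(n^{-1-\eta})$, by (8) and (10).
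- The longer words of $H$ contribute at most $\varepsilon\sum_{L>\tau_n}L\kappa^L=O(\varepsilon\log n/n)$.

All these are $o(1/n)$, because $\varepsilon\le mn^{-1/2-\eta}$. □

*Bayes free energy.* Put $\lambda_n=\Lambda(\theta^*)-m\phi_0u_n$. For each nonterminal take one true rule as the dependent coordinate. Near $\theta^*$, the prior density is comparable to the product of $\theta_r^{\phi_0-1}$ over the false and special rules. Integrating, and using Lemma 4, we obtain

$$\varphi\{h\le h_n\}\le n^{-\lambda_n}(\log n)^C,\qquad\varphi(B_n)\ge c\,n^{-\lambda_n-C\eta},$$

with $C$ independent of $\eta$.

Since $\mathbb Ee^{\ell_n(\theta)}\le1$, with high probability the integral of $e^{\ell_n}\varphi$ over $\{h\le h_n\}$ is at most $n^{-\lambda_n}(\log n)^{C+1}$. By Lemma 2, the integral over the complement is at most $\exp(C\log n-2\log^2n)$. Hence $F(X^n)\ge\lambda_n\log n-O(\log\log n)$ with high probability.

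Conversely, mix the laws of $X^n$ over the prior conditioned on $B_n$. By Lemma 5 this mixture approaches the true law in total variation, so its likelihood ratio tends to one in probability. Hence $F(X^n)\le-\log\varphi(B_n)+o_p(1)$. Since $\eta$ is arbitrary, the first formula follows.

*Variational free energy.* For $\phi_0\le1/2$ use Theorem 2 and Lemma 3. Let $\phi_0>1/2$, and note that

$$\Lambda(\theta^*)=K(R\phi_0-\tfrac12)-(\phi_0-\tfrac12)\sum_is_i(\theta^*).$$

By (6), Lemma 4 applies to $\hat\theta$. As in the proof of Theorem 2, all $N_i$ lie between $cn$ and $Cn$. After renaming, the counts of true, false and special rules are then at most $Cn$, $C\log^2n$ and $Cn^{u_n}\log^2n$, respectively. Substitution in (3) and (6) gives the lower bound.

For the upper bound, let $\theta\in B_n$ be the parameter $\theta'$ of the last proof with every special probability equal to $\varepsilon_nn^{-\eta}/m$. Suppose first that the trees are drawn from $\theta$. One tree contains a given true rule with probability at least $c$, and a given special rule with probability at least $c\varepsilon_nn^{-\eta}$. Since $u_n-\eta\ge1/4-\eta>0$, with high probability the actual counts are at least $cn$ and $cn^{u_n-\eta}$.

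By Markov's inequality, the conditional probability of this event given $X^n$ exceeds $1/2$ with high probability. So the counts of $q=p(Y^n|X^n,\theta)$ satisfy the same bounds with $c/2$. This last statement concerns $X^n$ alone. By Lemma 5 it also holds with high probability under $\theta^*$, and moreover $\ell_n(\theta)\to0$ in probability. Lemma 1 and (3) give, with high probability,

$$\bar F(X^n)\le\{\Lambda(\theta^*)-m(\phi_0-\tfrac12)(u_n-\eta)\}\log n+C.$$

Since $\eta$ is arbitrary, Theorem 3 is proved. □

### 4.4 Proof of Theorem 1

**Lemma 6.** *From the text of any program one can compute a marked alphabet and a grammar for the complement of an admissible $H$, with the following property. If the program prints an infinite sequence of rationals converging to $t\in[0,1]$, then $u_H(\tau)\to1/2-t/4$ as $\tau\to\infty$.*

*Proof.* Run the program for $k$ steps. Let $t^{(k)}$ be the last number printed, clipped to $[0,1]$, or zero if there is none. The integer $j(k)=\lfloor kt^{(k)}\rfloor$ is computable in space $O(k)$.

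We can therefore build a deterministic one-tape machine that works as follows on inputs in $\{0,1\}^k$, $k\ge2$. It stays on the $k$ input cells, whose ends are flagged, and keeps the input on a read-only track. It tests whether the input is $1^{j(k)}0^{k-j(k)}$. The test halts, so it takes fewer than $a^k$ steps for a computable integer $a\ge2$. If the test fails, the machine stops. Otherwise it enters a *waiting phase*, runs a counter for at least $a^{2k}$ steps, and stops.

Write a configuration as $k$ letters, attaching the state to the scanned cell. Mark a letter if its input track shows 1. Write a computation as its sequence of configurations, each followed by an unmarked separator, with every second configuration reversed. Let $H$ consist of the initial segments of computations that end with a configuration of the waiting phase and its separator.

The complement of $H$ is effectively context free by the argument of [8]. A word lies outside $H$ exactly when it violates a regular condition on its format, first block or last block, or when two adjacent blocks do not form a step. A pushdown automaton guesses such a pair, pushes the first block, and compares it with the second.

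Each $k$ contributes finitely many words, at most one of each length, and all are longer than $k$. Hence $H$ is admissible. These words have $J(\sigma)/|\sigma|=j(k)/(k+1)$. If the printed sequence converges to $t$, it follows that $J(\sigma)=t|\sigma|+o(|\sigma|)$ on $H$.

The lengths contributed by $k$ include $(k+1)l$ for all integers $a^k<l\le a^{2k}$. These ranges overlap for large $k$, so $H$ has a word of length $\tau/4+O(\log\tau)$ for every large $\tau$. The function $L\mapsto tL-(2L-\tau/2)_+$ attains its maximum $t\tau/4$ at $L=\tau/4$. Thus the maximum in (2) is $t\tau/4+o(\tau)$. □

By Theorem 3, each of $F(n)$, $\bar F(n)-F(n)$ and, for $\phi_0>1/2$, $\bar F(n)$ has the form

$$(\Lambda'+\alpha mu_n)\log n+o(\log n).$$

Here $\Lambda'$ is $\Lambda(\theta^*)$ or zero, and $\alpha$ is $-\phi_0$, $\min(\phi_0,1/2)$ or $1/2-\phi_0$, respectively. In each case $\alpha$ is a nonzero rational. For the languages of Lemma 6 the coefficient is therefore

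$$A-\alpha mt/4, \tag{11}$$

where $A=\Lambda'+\alpha m/2$ is a rational number computable from $m$ and the text of the program.

*Statement 1.* Let $y\in[0,1)$ be the limit of a computable sequence of rationals $y_k$, which we may take in $[0,1]$. Fix $m$ with $|\alpha|m\ge8$. As $t$ runs over $[0,1]$, (11) covers an interval of length at least two, which contains $[z,z+1]$ for some integer $z$. By Kleene's recursion theorem [11], a program may use its own text. So there is a program that computes its own $A$, finds such a $z$, and prints the rationals $t_k\in[0,1]$ defined by $A-\alpha mt_k/4=z+y_k$. Its coefficient is $z+y$.

Conversely, fix a rational instance. For a given sample, $F(X^n)$ is the logarithm of a computable rational number, by the formula for Dirichlet moments. After $\pi$ is eliminated, $\bar F(X^n)$ is the minimum of a computable continuous function on a simplex, so it is computable too. Restrict the expectations to samples whose sentences all have length at most $n$. The restricted expectations are computable finite sums. The omitted event has probability tending to zero, so by uniform integrability they differ from $F(n)$ and $\bar F(n)$ by $o(\log n)$. Hence every coefficient that exists is limit computable, and so is its fractional part.

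*Statement 2.* Mark both letters of $\{0,1\}$ and take

$$H=\{0\,1\,0^2\,1\,0^4\,1\cdots0^{2^k}1:\ k\ge0\}.$$

A word lies outside $H$ exactly when it is not in $01(0^+1)^*$, or some later run of zeros is not twice as long as the preceding run. So $H$ is admissible. Its lengths are $L_k=2^{k+1}+k$, and (2) gives $u_H(4L_k)=1/4$ and $u_H(6L_k)\to1/3$. The maximum in (2) is Lipschitz in $\tau$, and $\tau_{n+1}-\tau_n\to0$. Thus $u_n$ has both limit points, and the coefficient does not exist.

*Statement 3.* Fix $m$ with $|\alpha|m>8B$. Given a Turing machine, take the program that prints $t_k=1$ if the machine halts within $k$ steps, and $t_k=0$ otherwise. The coefficient exists. It is $A-\alpha m/4$ if the machine halts, and $A$ otherwise. An approximation within $B$ would decide the halting problem. □

## 5 Discussion

First, Theorem 1 does not contradict the rationality theorem [17], whose analyticity conditions need not hold for sentences of unbounded length. Nor is it caused by redundant nonterminals. In Theorem 3 the true parameter is unique up to names, and locally it is determined by strings of length at most four. The coefficient nevertheless depends on sentences of length of order $\log n$, because these decide how small the special rules must be.

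Second, the threshold $\phi_0=1/2$ differs from the threshold in [10], which concerns the elimination of nonterminals. Ours is the point where the last term of (3) changes sign. Above it, variational Bayes gains by giving an unused rule as many counts as the data allow, and so it inherits the behavior of Bayes learning. At or below it there is no such gain, and $\bar\lambda\in\frac12\mathbb Z+\phi_0\mathbb Z$. For a true grammar using all rules on $K_0$ nonterminals,

$$\Lambda(\theta^*)=\frac{K_0(K_0^2+M-1)}2+K_0(K^2-K_0^2)\phi_0.$$

This is the small-$\phi_0$ formula of [10], plus $K_0/2$ for the branching probabilities that are free in our model. Theorem 2 takes the minimum over all equivalent grammars and needs no consistency assumption.

Third, we have not proved that $\bar\lambda$ is computable when $\phi_0\le1/2$. It is computable if equivalence of SCFGs with real algebraic probabilities is decidable, which to our knowledge is open (see [6]). Indeed, the sets of parameters that agree with $p_0$ up to length $L$ equal $\Theta_0$ for large $L$, by Hilbert's basis theorem. On each such set, quantifier elimination finds an algebraic minimizer of $\Lambda$. One stops when this minimizer is equivalent to $\theta^*$.

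Finally, our terminal alphabet grows with the embedded program. We do not know whether Theorem 1 holds for a fixed alphabet.

## 6 Conclusion

For SCFG with unbounded sentence length, the Bayes learning coefficient and the coefficient of the variational approximation error take every limit computable fractional part. They need not exist and cannot be computed. The variational coefficient behaves in the same way for $\phi_0>1/2$, whereas for $\phi_0\le1/2$ it is the smallest weighted rule count of a grammar generating the true distribution.
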